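# A Slepian model for high excursions of continuous Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a continuous Gaussian field on a compact set, given that its maximum exceeds a high level $b$. Apart from nondegenerate increments, nothing further is assumed about the mean or the covariance. Subtract from the field its regression on the value at the maximizer. In every continuous seminorm, and uniformly in large $b$, the expected size of the remainder is at most a constant times that of the centered, unconditioned field. In each subsequential limit, given the location of the maximum, the remainder is dominated in convex order by the field pinned there. It also agrees with the pinned field outside a tangent space determined by the correlation function. The conditional law is then shown to be asymptotically a mixture of laws conditioned at a single point, in the Prokhorov distance for the uniform norm, in two cases. These are fields whose tangent spaces vanish, and aperiodic homogeneous fields on Jordan measurable sets of positive volume. For centered, twice differentiable fields of unit variance on a cube, we also obtain the quadratic bound on lattice bias anticipated by Adler, Blanchet and Liu.

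## 1. Introduction

This paper concerns the shape of a Gaussian random field that is known to have a high excursion. Let $f$ be a continuous Gaussian field on a compact set $T$, let $f^*=\max_T f$, and write

$$
w(b)=\mathbb P(f^*>b),\qquad \mathbb P_b=\mathbb P(\,\cdot\mid f^*>b). \tag{1.1}
$$

We study $\mathbb P_b$ as $b\to\infty$.

This law is the zero-variance change of measure for estimating $w(b)$, and it determines every conditional expectation given a high excursion. Adler, Blanchet and Liu [1] base their Monte Carlo methods on an imitation of it: choose one site at random, force the field up there, and sample the rest conditionally. For finite nonsingular fields they show that the imitation is asymptotically exact [1, Corollary 5.2]. For smooth homogeneous fields they use the classical Slepian model. They point out that no such description is available for Hölder continuous fields, and their results for that class are accordingly weaker [1, Section 3].

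The descriptions we know of all require special structure.

- For smooth fields, the Slepian model goes back to Kac and Slepian [10] and Lindgren [13]. Recent developments are in [4, 7], and an analogue for exponential integrals is in [14].
- For rough fields, the theory of Pickands, Berman and Piterbarg [5, 17] needs regularly varying local expansions of the correlation and the variance. The constant-time algorithm of Li and Liu [12] has assumptions of the same kind.
- Talagrand [18] characterized the centered fields for which a single point carries asymptotically all of $w(b)$.

Our aim is a description that needs only continuity. Let $\mu$, $\sigma^2$ and $C$ be the mean, variance and covariance of $f$, and let $\tau$ be its maximizer. Define the *remainder* $Z$ by

$$
f=\mu+\frac{f^*-\mu(\tau)}{\sigma^2(\tau)}\,C(\tau,\cdot)+Z. \tag{1.2}
$$

If $\tau$ were a fixed point, $Z$ would be the centered field pinned to zero there. However, $\tau$ is selected by the field, on an event of very small probability, and a direct use of Gaussian isoperimetry only gives $\|Z\|=O(\sqrt b)$.

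We show that $Z$ is tight, so that the conditioned field stays within $O(1)$ of a multiple of one of its covariance functions. In the limit, selection and conditioning can only make $Z$ smaller in convex order. Moreover, they act on it only in the directions tangent to the field at $\tau$. If there are no such directions, or if the field is homogeneous and aperiodic on a Jordan measurable set of positive volume, then conditioning at one suitably chosen random site reproduces $\mathbb P_b$ up to $o(1)$ in the uniform norm.

The bound on $Z$ is nonasymptotic and applies to seminorms on any scale. This lets us use it to control discretization bias. The limit theorems have no rates. They resolve the field to within $o(1)$, so they do not describe the excursion set itself, which lives on the vertical scale $1/b$.

The proofs rest on one observation. On the level surface $\{f^*=y\}$, the remainder is, up to a linear map, the score of a density whose logarithm is semiconvex. Several of the tools are borrowed. Obtaining the density of a maximum by sliding along one Gaussian coordinate is classical; see [19]. Negrea [15] and Altschuler and Chewi [3] showed that a Hessian bound makes a score sub-Gaussian. Convex comparison by Gaussian interpolation is standard; see [9, 16]. Eldan [8] approximated measures of low gradient complexity by mixtures of shifted Gaussians, with errors that grow with the complexity. The point here is that the error does not grow with $b$.

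Section 2 defines the tangent spaces, and Section 3 states the results. Section 4 proves the basic inequality for finite fields. Section 5 derives the uniform bounds, and Section 6 the limit theorems. Section 7 treats homogeneous fields, and Section 8 gives examples.

## 2. Basic notions: Pinning and tangent spaces

It is convenient to observe the field on a set $S$ that may be larger than $T$. We assume throughout:

**(A1)** $S$ is a compact metric space, $T\subset S$ is compact, and $f$ is an almost surely continuous Gaussian field on $S$, scaled so that $\max_T\sigma=1$.

**(A2)** $\operatorname{Var}(f(s)-f(t))>0$ for distinct $s,t\in T$.

By (A2), the maximizer of $f$ over a compact subset of $T$ is almost surely unique [11, Lemma 2.6]. Put

$$
X=f-\mu,\qquad m=\max_T|\mu|+\mathbb E\max_T|X|,\qquad T_1=\{t\in T:\sigma(t)=1\}.
$$

Note that $m\ge\sqrt{2/\pi}$. We write $\mathcal C=C(S)$, with the uniform norm $\|\cdot\|$, and $\phi,\Psi$ for the standard normal density and tail.

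Let $H\subset\mathcal C$ be the Cameron–Martin space of $X$, with norm $|\cdot|$. With $u_t=C(t,\cdot)$ we have $\langle h,u_t\rangle=h(t)$ for $h\in H$. Each $e\in H$ defines a *coordinate* $\langle e,X\rangle\sim N(0,|e|^2)$. If $K\subset H$ is a closed subspace with orthonormal basis $(e_i)$, we write $X_K=\sum_i\langle e_i,X\rangle e_i$. This series converges in $\mathcal C$, almost surely and in mean. For $\sigma(t)>0$, set

$$
\Pi_tx=x-\frac{x(t)}{\sigma^2(t)}u_t .
$$

Thus $\Pi_tX$ is the field pinned at $t$, and $Z=\Pi_\tau X$.

We use Gaussian concentration (the Borell–TIS inequality), Sudakov's inequality and Gaussian isoperimetry; see [2, 6]. The last of these states that if $\mathbb P(X\in A)=1-\Psi(h)$, then the $H$-distance from $X$ to $A$ exceeds $v$ with probability at most $\Psi(h+v)$.

Taking $A=\{f^*\le b\}$ shows that $f^*-b\to0$ in $\mathbb P_b$-probability. Next let $D$ be the $H$-distance from $X$ to $\{x:\max_T|x|\le2m\}$. Then

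$$
X(t)\le 2m+D\sigma(t)\quad(t\in T),\qquad \mathbb P(D>v)\le\Psi(v),\qquad w(b)\ge\Psi(b+m). \tag{2.1}
$$

The last inequality follows by looking at a single point of $T_1$.

**Definition 2.1.** For $e\in H$ write $\hat e=e/\sigma$. Let $t\in T$ with $\sigma(t)>0$. We call $e$ *flat at $t$* if, for each $\eta>0$, there are a neighborhood $O$ of $t$ in $T$ and finitely many $e_1,\dots,e_k\in H$ such that

$$
\sum_j|e_j|^2\le\eta^2,\qquad |\hat e(s)-\hat e(s')|^2\le\sum_j|\hat e_j(s)-\hat e_j(s')|^2\quad(s,s'\in O). \tag{2.2}
$$

The flat functions with $e(t)=0$ form a closed subspace $F_t$ of $u_t^\perp$. The *tangent space* $V_t$ is the orthogonal complement of $F_t$ in $u_t^\perp$.

Flatness replaces the condition $\nabla\hat e(t)=0$ when $T$ has no differentiable structure. To see what it means in a familiar case, consider the following conditions.

**(H1)** The field is the restriction of a continuous, centered, stationary field on $\mathbb R^d$ with unit variance. Its correlation function satisfies $r(t)<1$ for $t\ne0$.

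**(H2)** $T\subset\mathbb R^d$ has positive Lebesgue measure, and $\partial T$ has measure zero.

Under (H1), let $\mathcal D\subset\mathbb R^d$ be the subspace of directions in which the field is differentiable in mean square. The following is proved in Section 7.

**Proposition 2.2.** *Suppose that $f=\mu+\sigma f_0$, where $\sigma>0$ and $f_0$ satisfies (H1). Then*

$$
V_t\subset\{\sigma(\cdot)\,\partial_vr(\cdot-t):v\in\mathcal D\}.
$$

*In particular $\dim V_t\le d$, and $V_t=\{0\}$ if $\mathcal D=\{0\}$.*

## 3. Main results

For a continuous seminorm $q$ on $\mathcal C$, let $\sigma_q=\sup\{q(h):|h|\le1\}$. We always have $\sigma_q\le\sqrt{\pi/2}\;\mathbb Eq(X)$.

**Theorem 3.1.** *There is a universal constant $C_0$ such that, under (A1)–(A2), for every $b\ge C_0m$ and every continuous seminorm $q$,*

$$
\mathbb E_b\,q(Z)\le C_0\big(\mathbb Eq(X)+m\sigma_q\big).
$$

*In particular, the laws of $Z$ under $\mathbb P_b$, $b\ge C_0m$, are tight in $\mathcal C$.*

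The next theorem is the general Slepian model.

**Theorem 3.2.** *Assume (A1)–(A2), and consider any weak limit of the laws of $(\tau,Z)$ under $\mathbb P_b$ along a sequence $b\to\infty$. In the limit $\tau\in T_1$, and for almost every $t$ the following hold given $\tau=t$.*

*(i) For every convex Lipschitz $\Gamma:\mathcal C\to\mathbb R$, the conditional mean of $\Gamma(Z)$ is at most $\mathbb E\,\Gamma(\Pi_tX)$.*

*(ii) $Z$ has the law of $X_{F_t}+\zeta$, where $\zeta$ is independent of $X_{F_t}$ and takes values in the closure of $V_t$ in $\mathcal C$.*

The pinned field is $\Pi_tX=X_{F_t}+X_{V_t}$, so only its tangential part is altered. The classical model at an interior maximum of a smooth homogeneous field corresponds to $\zeta=0$. In general the theorem does not determine $\zeta$, which need not be Gaussian (Example 8.3).

For a probability measure $\pi$ on $\{t\in T:\sigma(t)>0\}$, define the one-site law

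$$
Q_b^\pi=\int\mathbb P(f\in\cdot\mid f(t)=b)\,\pi(dt).
$$

Let $d_P$ be the Prokhorov distance for the uniform norm on $T$. Two families of laws are at $d_P$-distance $o(1)$ exactly when they can be coupled so that the uniform distance tends to zero in probability.

**Theorem 3.3.** *Assume (A1)–(A2). Then $d_P(\mathbb P_b,Q_b^\pi)\to0$ as $b\to\infty$ in each of the following cases.*

*(i) $V_t=\{0\}$ for all $t\in T_1$, and $\pi$ is the law of $\tau$ under $\mathbb P_b$.*

*(ii) (H1) and (H2) hold, and $\pi$ is the uniform distribution on $T$.*

This is a continuous counterpart of [1, Corollary 5.2], in a weaker metric. Example 8.3 shows that the conclusion can fail under (A1)–(A2) alone, whatever the choice of $\pi$.

Case (ii) gives an algorithm with no likelihood ratio. Sample $U$ uniformly from $T$ and, independently, an unconditioned copy $\tilde f$ of the field. Return

$$
\tilde f+(b-\tilde f(U))\,r(\cdot-U).
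$$

The resulting bias for $\mathbb E_b\Gamma(f)$ tends to zero, uniformly over functionals $\Gamma$ that are bounded by $1$ and $1$-Lipschitz. The accuracy to which $\tilde f$ must be simulated does not depend on $b$.

Our last results concern the bias caused by replacing $T$ with a finite grid.

**Theorem 3.4.** *Assume (A1)–(A2), with $\mu\equiv0$ and $\sigma\equiv1$. Let $\widetilde T\subset S$ be finite, and for each $t\in T$ let $\lambda_t$ be a probability measure on $\widetilde T$. Put*

$$
\alpha=\sup_{t\in T}\int\big(1-C(s,t)\big)\lambda_t(ds),\qquad q(x)=\sup_{t\in T}\Big|x(t)-\int x\,d\lambda_t\Big| .
$$

*There is a universal constant $C_1$ such that, for $b\ge C_0m$,*

$$
\mathbb P_b\Big(\max_{\widetilde T}f\le b\Big)\le C_1\big(b^2\alpha+bm\,\mathbb Eq(f)\big).
$$

**Corollary 3.5.** *Suppose in addition that $f$ has $C^2$ paths. There are constants $c,b_0$, depending on $f$ and $T$, for which the following hold whenever $b\ge b_0$ and $0<\varepsilon\le1$.*

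*(i) If $T=[0,1]^d$ and $\widetilde T=\{0,1/k,\dots,1\}^d$ with $k\ge b/\varepsilon$, then $\mathbb P_b(\max_{\widetilde T}f\le b)\le c\varepsilon^2$.*

*(ii) If (H1) holds, $T$ is a convex body, and $\widetilde T\subset T$ comes within $2\varepsilon/b$ of each point of $T$, then $\mathbb P_b(\max_{\widetilde T}f\le b)\le c(\varepsilon^2+\varepsilon/b)$.*

For homogeneous fields, [1, Proposition 7.2] gives the bound $c\sqrt\varepsilon$, and the authors suggest that $c\varepsilon^2$ should hold. Part (i) confirms this for lattices, without homogeneity. The extra term in (ii) accounts for grids that stop short of the boundary.

## 4. The basic strategy: Finite fields

Fix $t_0\in T$ with $\sigma(t_0)\ge1/2$, a number $0<\delta\le1/8$, and a finite *patch*

$$
A\subset\{t\in T:|u_t-u_{t_0}|\le\delta\}.
$$

Let $e_0=u_{t_0}/\sigma(t_0)$ and write

$$
X=X_0e_0+X',\qquad u_t=a_t(e_0+p_t),\quad p_t\perp e_0 .
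$$

Here $X_0\sim N(0,1)$ is independent of $X'$. For $t\in A$ we have $3/8\le a_t\le1$ and $|p_t|\le3\delta$.

The event $\{\max_Af>y\}$ equals $\{X_0>G_y\}$, where

$$
G_y=\min_{t\in A}\Big\{\frac{y-\mu(t)}{a_t}-\langle p_t,X'\rangle\Big\}.
$$

On the level surface $X=G_ye_0+X'$, the minimizer in this formula is the maximizer of $f$ over $A$. Whenever we work on this surface, $\tau$ denotes that point and $Z=\Pi_\tau X$. Since $\partial_yG_y=1/a_\tau$, the substitution $X_0=G_y$ gives, for $F\ge0$,

$$
\mathbb E\Big[F(X);\max_Af>b\Big]=\int_b^\infty\mathbb E\Big[F(G_ye_0+X')\frac{\phi(G_y)}{a_\tau}\Big]dy. \tag{4.1}
$$

Let $\nu_y$ be the measure with density $\phi(G_y^+)$ with respect to the law of $X'$, and let $|\nu_y|$ be its mass. Define

$$
z=X'-G_y^+p_\tau .
$$

On $\{G_y>0\}$ we have $z=X-X_0u_\tau/a_\tau$, and therefore $Z=\Pi_\tau z$.

Call a map $Y$ from a Euclidean space to itself *monotone* if $\langle Y(\xi)-Y(\xi'),\xi-\xi'\rangle\ge0$ for all $\xi,\xi'$.

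**Lemma 4.1.** *Let $K\subset e_0^\perp$ be finite dimensional, and let $Y:\mathcal C\times K\to K$ be measurable and monotone in its second argument. Suppose that $Y$ is locally Lipschitz along $K\times K$. Suppose also that $Y(x,\xi)$ and these derivatives are bounded by a polynomial in $|\xi|$ and finitely many coordinates of $x$. Then*

$$
\int\langle z,Y(X',z_K)\rangle\,d\nu_y\le\int\operatorname{div}_K\big[Y(X',z_K)\big]\,d\nu_y ,
$$

*where $\operatorname{div}_K$ is the almost everywhere divergence of the composite function along $K$.*

*Proof.* Freeze the component of $X'$ orthogonal to $K$. On the resulting slice the density of $\nu_y$ is proportional to

$$
\exp\big(-|X'_K|^2/2-(G_y^+)^2/2\big).
$$

It is continuous, and its logarithmic gradient is $-z_K$.

The slice is divided into finitely many polyhedral cells according to the value of $\tau$. Apply the divergence theorem in each cell. The right side of the claim minus the left side equals the total flux through the walls.

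On the wall between the cells of $s$ and $t$, the outer normal of the first cell is a positive multiple of $(p_t-p_s)_K$. The value of $z_K$ in the first cell minus its value in the second is $G_y^+(p_t-p_s)_K$. By monotonicity, the two fluxes through this wall have a nonnegative sum. ∎

Inside a cell, the derivative of $z$ with respect to $X'$ is $I+p_\tau\otimes p_\tau$ if $G_y>0$, and $I$ if $G_y<0$. It is thus bounded independently of $y$ and of the number of points in $A$. All the dependence on these two quantities sits in the wall terms, and those have a sign.

**Lemma 4.2.** *Let $\Gamma\ge0$ be a continuous convex function on $\mathcal C$, or a convex function of finitely many coordinates. Then*

$$
\int\Gamma(z)\,d\nu_y\le|\nu_y|\,\mathbb E\Gamma(2X')\le|\nu_y|\,\mathbb E\Gamma(2X).
$$

*Proof.* First let $\Gamma$ be convex and Lipschitz on a finite dimensional $K\subset e_0^\perp$. Put

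$$
\Gamma_s(\xi)=\mathbb E\,\Gamma\big(e^{-s}\xi+2\sqrt{1-e^{-2s}}\,X_K'\big).
$$

For $s>0$ this function is smooth and convex, and $\partial_s\Gamma_s=4\Delta\Gamma_s-\langle\xi,\nabla\Gamma_s\rangle$. Apply Lemma 4.1 to $Y=\nabla\Gamma_s$. The divergence is at most $(1+|p_\tau|^2)\Delta\Gamma_s\le4\Delta\Gamma_s$. Hence $\int\Gamma_s(z_K)\,d\nu_y$ is nondecreasing in $s$. Comparing $s\to0$ with $s\to\infty$ gives the first inequality.

Monotone approximation removes the Lipschitz condition. For $\Gamma$ on $\mathcal C$, let $K$ increase to a dense subspace of $e_0^\perp$. Then $z_K\to z$ in $\mathcal C$, and we apply Fatou's lemma on the left and Jensen's inequality on the right. The second inequality of the lemma is also Jensen's. ∎

We need two bounds on the masses. If $G_y\le0$, then $\max_AX'\ge y-m$, and $X'$ has standard deviation at most $1/8$ on $A$. So, for $y\ge2m$,

$$
\mathbb P(G_y\le0)\le e^{-32(y-2m)^2}. \tag{4.2}
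$$

Also $\phi(G^+)\le(1+2b)\Psi(G)+\phi(2b)$ for every real $G$, while $\mathbb E\Psi(G_y)\le w(y)$. Combine these facts with (4.1) and (2.1). If $b\ge C_0m$ and $C_0$ is large, then

$$
\int_b^\infty|\nu_y|\,dy\le2w(b),\qquad \sup_{y\ge b}|\nu_y|\le4b\,w(b). \tag{4.3}
$$

## 5. Uniform bounds: Remainder and bias control

In this section $c_1,c_2,\dots$ are universal constants. It suffices to treat finite $T$. Indeed, take finite sets that meet $T_1$ and increase to a dense subset of $T$. The corresponding maximizers and remainders converge almost surely on $\{f^*>b\}$, and the excursion events increase to this event. Fatou's lemma then gives the general case.

We may assume that $\sigma_q>0$. Write $\omega=\mathbb Eq(X)+m\sigma_q$.

### 5.1. Proof of Theorem 3.1

By Sudakov's inequality, $\{t\in T:\sigma(t)\ge1/2\}$ is covered by $J\le e^{c_1m^2}$ patches with $\delta=1/8$. Fix one of them, and let

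$$
q^*(x)=q(x)+\sigma_q\max_T|x| .
$$

We claim that $q(Z)\le c_2q^*(z)$ on each level surface with $y\ge b$. Since $\sigma(\tau)\ge3/8$, we have $q(\Pi_\tau x)\le3q^*(x)$ for all $x$. This settles the case $G_y>0$. If $G_y\le0$, then $z=X'$ and $Z=\Pi_\tau(z-G_yp_\tau)$. In that case $|G_y|\le3\max_T|z|$ and $q^*(p_\tau)\le\sigma_q$, which proves the claim.

The variable $q^*(X)$ has mean at most $\omega$ and is $2\sigma_q$-Lipschitz along $H$. Apply Lemma 4.2 to the convex functions $(q^*-a)^+$, $a>0$, and use Gaussian concentration. Since $\omega\ge m\sigma_q$, a large enough $c_3$ gives

$$
\nu_y\big(q(Z)>c_3\omega+v\sigma_q\big)\le J^{-1}e^{-v}|\nu_y|,\qquad v\ge0. \tag{5.1}
$$

Sum over the patches, using (4.1), (4.3) and $\phi(G_y)/a_\tau\le3\phi(G_y^+)$. This yields

$$
\mathbb E\big[(q(Z)-c_3\omega)^+;\ f^*>b,\ \sigma(\tau)\ge1/2\big]\le6\sigma_qw(b).
$$

It remains to treat the event $\{f^*>b,\ \sigma(\tau)<1/2\}$. Its probability is at most $e^{-2(b-2m)^2}\le w(b)^2$. On it $X(\tau)\ge4m$, so (2.1) gives $X(\tau)/\sigma(\tau)\le2D$. Hence $q(Z)\le q(X)+2D\sigma_q$, and the right side has $L^2$ norm at most $c_4\omega$. By the Cauchy–Schwarz inequality, this event contributes at most $c_4\omega\,w(b)$.

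This proves the bound. Tightness follows on taking for $q$ the uniform norm and the moduli of continuity. ∎

### 5.2. Proofs of Theorem 3.4 and Corollary 3.5

We may assume that $\alpha\le1/4$. If $f^*=y>b$ and $\max_{\widetilde T}f\le b$, then (1.2) gives

$$
y-b\le f(\tau)-\int f\,d\lambda_\tau\le y\alpha+q(Z).
$$

Put $\eta=4b\alpha+2c_3\omega$. For $y>b+\eta$, the last display forces $q(Z)\ge(y-b)/2$. By (4.1), (5.1) and the second bound in (4.3), these levels contribute a probability of at most $c_5b\sigma_qw(b)$.

For a centered field of unit variance, $w/\Psi$ is nondecreasing [19]. Indeed, for finite $T$ the density of $f^*$ at $y$, divided by $\phi(y)$, is

$$
\sum_t\mathbb P\big(\Pi_tX(s)\le y(1-C(s,t))\text{ for all }s\in T\big),
$$

which is nondecreasing in $y$. Consequently

$$
\mathbb P_b(f^*\le b+\eta)\le\eta\,\phi(b)/\Psi(b)\le2b\eta .
$$

Since $\omega\le c_6m\,\mathbb Eq(f)$, Theorem 3.4 follows. ∎

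For the corollary, put $\theta=\varepsilon/b$. By Fernique's theorem, the $C^2$ norm of $f$ has finite moments. In (i), let $\lambda_t$ be the weights of multilinear interpolation. Then $\alpha$ and $\mathbb Eq(f)$ are both $O(\theta^2)$, which gives the claim.

In (ii), apply the theorem separately to two parts of $T$. A point at distance at least $7\theta$ from $\partial T$ lies in the convex hull of the grid points within $7\theta$ of it. Otherwise a half-ball of that radius would contain no grid point. On this part of $T$ we may therefore choose $\lambda_t$ with barycenter $t$, and we obtain the bound $O(\varepsilon^2)w(b)$ as before.

On the remaining boundary layer, use the nearest grid point. This gives $O(\varepsilon)$ times the excursion probability of the layer. The layer is covered by $O(b^{d-1})$ cubes of side $1/b$. Each has excursion probability $O(\Psi(b))$, while $w(b)$ is of order $b^d\Psi(b)$; see [1, (7.6)–(7.7)] or [17]. So the layer contributes $O(\varepsilon/b)w(b)$. ∎

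## 6. The limit law for continuous fields

Fix a sequence $b=b_n\to\infty$ along which $(\tau,Z)$ converges in law. Write $\mathbb E_\infty$ for expectation in the limit, and $\mathbb E_t$ for conditional expectation given $\tau=t$. Constants may now depend on $f$.

We first pass Lemma 4.1 to the limit, conditionally on $\tau$. We then show that it becomes an equality in flat directions.

### 6.1. Localization

Fix $\eta>0$. With $\mathbb P_b$-probability tending to one, the set $\{t\in T:f(t)>b\}$ contains no point with $\sigma\le1-\eta$ and no pair with $|u_s-u_t|\ge\eta$. Both statements follow from (2.1) and the Borell–TIS inequality. For the second, note that $(X(s)+X(t))/2$ has variance at most $1-\eta^2/4$. In particular, $\tau\in T_1$ in the limit.

Fix $t_0\in T_1$ and $\delta\le1/8$, and let $B=\{t\in T:|u_t-u_{t_0}|<\delta\}$. Finitely many such sets cover $T_1$, so it suffices to work in one of them.

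Choose finite patches $A_n\subset B$ so dense that the following hold outside an event of $\mathbb P_b$-probability $1/n$. The field exceeds $b$ on $A_n$ if it does so on $\bar B$, and the two maximizers and the two remainders then differ by at most $1/n$. With the notation of Section 4 for $A_n$, define

$$
I_n[F]=\frac1{w(b)}\int_b^\infty\!\!\int_{\{G_y>0\}}F\,d\nu_y\,dy=\mathbb E_b\Big[a_\tau F;\ \max_{A_n}f>b,\ X_0>0\Big].
$$

By Lemma 4.2 and (4.3), for every $k\ge1$,

$$
I_n\big[\|z\|^k\big]\le c_k,\qquad I_n\big[|\langle e,z\rangle|^k\big]\le c_k|e|^k\quad(e\in H). \tag{6.1}
$$

The same bounds hold for $Z=\Pi_\tau z$.

Write $X=Z+\rho\,u_\tau/\sigma(\tau)$, where $\rho=X(\tau)/\sigma(\tau)$. From $X(\tau)\ge b-m$ and (2.1),

$$
-m\le\rho-b\le7m+(D-b-m)^+,\qquad b(1-\sigma(\tau))\le2(\rho-b+m). \tag{6.2}
$$

Moreover $\mathbb P_b(D>b+m+v)\le e^{-bv}$. Thus each coordinate of

$$
W=X-b\,u_\tau/\sigma(\tau),
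$$

and each coordinate of $X-bu_\tau$, has bounded moments of all orders under $I_n$.

It follows that we can localize $\tau$ by means of a slowly varying function of $X$. Let $O\subset B$ be open. A *cutoff for $O$* is a function

$$
\chi(x)=\chi_0\big(x(t_0),x(s_1),\dots,x(s_k)\big),
$$

where $\chi_0\ge0$ is smooth and compactly supported. We require that its support lie in the half-space where the first coordinate is positive, and that it miss the image of $\{u_t:t\in T\setminus O\}$. By (A2) and the Stone–Weierstrass theorem, the functions $t\mapsto\chi(u_t)$ uniformly approximate every nonnegative continuous function with compact support in $O$.

As a function of $X'$, the factor $\chi(X/b)$ has gradient $O(1/b)$ and vanishes on $\{G_y\le0\}$. Let $L_tx=x-x(t_0)u_t/a_t$, so that $z=L_\tau Z$. The preceding remarks and (4.2) give

$$
I_n\big[\chi(X/b)F(\tau,z)\big]\longrightarrow\mathbb E_\infty\big[a_\tau\chi(u_\tau)F(\tau,z)\big],\qquad z=L_\tau Z, \tag{6.3}
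$$

for every continuous $F$ of polynomial growth.

The coordinate $\langle e,\cdot\rangle$ is continuous on $\mathcal C$ when $e$ is in the linear span of the $u_s$. Other coordinates are defined in the limit by approximation in mean square. By (6.1), the convergence (6.3) extends to the functions of such coordinates used below.

### 6.2. A Stein inequality

Let $\Sigma_t=I+p_t\otimes p_t$. This is the covariance operator of $L_tX=X'-X_0p_t$ on $e_0^\perp$. Given a finite dimensional $K\subset e_0^\perp$, let $\Sigma_t^K$ be the compression of $\Sigma_t$ to $K$. For a $C^1$ map $Y:K\to K$ with bounded derivative, put

$$
\Lambda_t(Y)=\mathbb E_t\big[\operatorname{tr}\big(DY(z_K)\Sigma_t^K\big)-\langle z,Y(z_K)\rangle\big].
$$

This would vanish if $Z$ were the pinned field.

**Proposition 6.1.** *For almost every $t\in B$, we have $\Lambda_t(Y)\ge0$ for all such $K$ and all monotone $Y$.*

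*Proof.* Choose finite dimensional spaces $K_j$, contained in the span of the $u_s$, that increase to a dense subspace of $e_0^\perp$. For $K=K_j$, apply Lemma 4.1 to $\chi(X/b)Y(\xi)$ and integrate over $y$. The derivative of the cutoff contributes $O(1/b)$. By (6.3),

$$
\mathbb E_\infty[a_\tau\chi(u_\tau)\Lambda_\tau(Y)]\ge0
$$

for every cutoff $\chi$ for $B$. Hence $\Lambda_t(Y)\ge0$ almost everywhere.

The monotone maps with a given bound on the derivative form a separable set for local $C^1$ convergence. So a single null set serves for all $j$ and $Y$.

Taking $Y(\xi)=\langle e,\xi\rangle e$ gives $\mathbb E_t\langle e,z\rangle^2\le\langle e,\Sigma_te\rangle$. All coordinates are therefore defined under $\mathbb E_t$. A general $K$ is handled by approximating an orthonormal basis of it with orthonormal systems in the $K_j$. ∎

*Proof of Theorem 3.2(i).* Repeat the proof of Lemma 4.2 with $(L_tX)_K$ in place of $2X'_K$. The derivative of $\mathbb E_t\Gamma_s(z_K)$ is now $\Lambda_t(\nabla\Gamma_s)\ge0$. Hence

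$$
\mathbb E_t\Gamma(z_K)\le\mathbb E\,\Gamma\big((L_tX)_K\big).
$$

By Lemma 4.2 and (6.3),

$$
\mathbb E_\infty\big[\|z-z_{K_j}\|;\tau\in B\big]\le c\,\mathbb E\|X'-X'_{K_j}\|\to0 .
$$

Along a subsequence, then, $\mathbb E_t\|z-z_{K_j}\|\to0$ for almost every $t$. So $z$ is dominated by $L_tX$ for all convex Lipschitz functions on $\mathcal C$. Apply the linear map $\Pi_t$, which sends $z$ to $Z$ and $L_tX$ to $\Pi_tX$. ∎

In particular,

$$
\mathbb E_t\langle e,Z\rangle^2\le|e|^2\qquad(e\in H). \tag{6.4}
$$

### 6.3. Flat directions

The reverse of (6.4) comes from an argument of Cramér–Rao type. In a flat direction, the remainder is close to a Lipschitz function of the field, and such a function produces no wall terms.

**Proposition 6.2.** *For almost every $t\in B$, we have $\mathbb E_t\langle e,Z\rangle^2=|e|^2$ for all $e\in F_t$.*

*Proof.* Let $O\subset B$ be open and let $0<\eta<1$. Let $\mathcal E(O,\eta)$ consist of those $e$ with $|e|\le1$ and $\sup_O|\hat e|\le\eta$ for which (2.2) holds with some $e_1,\dots,e_k$.

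Fix such an $e$. By Lipschitz extension there is a $1$-Lipschitz $\ell:\mathbb R^k\to\mathbb R$ with $\hat e=\ell(\hat e_1,\dots,\hat e_k)$ on $O$. Set

$$
\Phi=\langle e,X\rangle-b\,\ell\big(\langle e_1,X\rangle/b,\dots,\langle e_k,X\rangle/b\big).
$$

For every $h\in H$ we have $\langle h,X\rangle=b\hat h(\tau)+\langle h,W\rangle$. So, when $\tau\in O$,

$$
|\Phi-\langle e,W\rangle|^2\le\sum_j\langle e_j,W\rangle^2. \tag{6.5}
$$

When $\tau\notin O$, the bound on $|\Phi-\langle e,W\rangle|$ acquires an extra term $O(b)$. Let $\chi$ be a cutoff for $O$. If $\tau\notin O$ while $X/b$ lies in the support of $\chi$, then one of finitely many coordinates of $X-bu_\tau$ is at least of order $b$. This event has mass smaller than any power of $1/b$, and we may ignore it.

Let $e'=e-\langle e,e_0\rangle e_0$. The fields $\pm\chi(X/b)\Phi\,e'$ do not depend on $\xi$, so Lemma 4.1 applies with both signs. Since $\langle e',z\rangle=\langle e,z\rangle$, we get

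$$
I_n\big[\chi(X/b)\langle e,z\rangle\Phi\big]=I_n\big[\chi(X/b)\,\partial_{e'}\Phi\big]+o(1). \tag{6.6}
$$

On the level surface, $\partial_{e'}X=e'-\langle p_\tau,e'\rangle e_0=e-e(\tau)e_0/a_\tau$. Hence $\partial_{e'}\Phi=|e|^2+O(\eta)$ for $\tau\in O$. For the left side of (6.6), use (6.5) together with

$$
\langle e,z\rangle=\langle e,Z\rangle-Z(t_0)e(\tau)/a_\tau,\qquad W=Z+(\rho-b)u_\tau/\sigma(\tau).
$$

By (6.2)–(6.4), both $\langle e,z\rangle$ and $\Phi$ differ from $\langle e,Z\rangle$ by an error whose weighted mean square is asymptotically at most $c\eta^2\,\mathbb E_\infty[a_\tau\chi(u_\tau)]$. Here $c$ depends only on $m$. Therefore

$$
\big|\mathbb E_\infty\big[a_\tau\chi(u_\tau)(\langle e,Z\rangle^2-|e|^2)\big]\big|\le c\eta\,\mathbb E_\infty[a_\tau\chi(u_\tau)].
$$

As $\chi$ is arbitrary, $\big|\mathbb E_t\langle e,Z\rangle^2-|e|^2\big|\le c\eta$ for almost every $t\in O$.

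Now let $O$ range over a countable base, $\eta$ over the rationals, and $e$ over a countable dense subset of $\mathcal E(O,\eta)$. By (6.4), outside a single null set the estimate extends to all of $\mathcal E(O,\eta)$. Finally, for each $\eta$, a unit vector of $F_t$ belongs to $\mathcal E(O,\eta)$ for some basic neighborhood $O$ of $t$. ∎

*Proof of Theorem 3.2(ii).* Let $e\in F_t$ and $h\perp u_t$. Let $e',h'$ be their projections on $e_0^\perp$. Then

$$
\langle e',z\rangle=\langle e,Z\rangle,\qquad\langle h',z\rangle=\langle h,Z\rangle,\qquad\langle h',\Sigma_te'\rangle=\langle h,e\rangle .
$$

Let $K$ be the span of $e'$ and $h'$. By Proposition 6.2, $\Lambda_t$ vanishes on the field $\xi\mapsto\langle e',\xi\rangle e'$.

Let $\psi$ be the sine or cosine of $\langle h',\xi\rangle$. For each $\epsilon>0$, the two fields

$$
\pm\psi(\xi)e'+\epsilon\xi+\frac{|h'|^2}{4\epsilon}\langle e',\xi\rangle e'
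$$

are monotone. Proposition 6.1 gives $|\Lambda_t(\psi e')|\le\epsilon\Lambda_t(\mathrm{id}_K)$, and hence $\Lambda_t(\psi e')=0$. In other words,

$$
\mathbb E_t\big[(\langle e,Z\rangle-i\langle e,h\rangle)\exp(i\langle h,Z\rangle)\big]=0 .
$$

Integrate this differential equation for the characteristic function. For $e\in F_t$ and $h\in V_t$ we obtain

$$
\mathbb E_t\exp(i\langle e+h,Z\rangle)=\exp(-|e|^2/2)\,\mathbb E_t\exp(i\langle h,Z\rangle).
$$

Thus $Z_{F_t}$ has the law of $X_{F_t}$ and is independent of $\zeta=Z-Z_{F_t}$. Since $Z(t)=0$, every continuous linear functional that vanishes on $V_t$ vanishes almost surely on $\zeta$. So $\zeta$ lies in the closure of $V_t$. ∎

### 6.4. Proof of Theorem 3.3(i)

Theorem 3.2 now identifies $Z$, given the limiting location, as the pinned field. More is needed, because the profile $\Theta=X-Z$ has size $b$ and so depends on $\tau$ at a much finer resolution.

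Let $\vartheta_n:\mathcal C\to[0,1]$ be uniformly Lipschitz. Pass to a subsequence along which $(\tau,Z,\vartheta_n(\Theta))$ converges in law to $(\tau,Z,\vartheta)$. We claim that

$$
\mathbb E_t\big[\vartheta\exp(i\langle h,Z\rangle)\big]=\mathbb E_t[\vartheta]\exp(-|h|^2/2)\qquad(h\perp u_t). \tag{6.7}
$$

Take $K=K_j$ and $e',h'\in K$, and let $\psi$ be as above. For a large constant $\kappa$, the fields

$$
Y(X',\xi)=\chi(X/b)\big[\pm\vartheta_n(X-\xi)\psi(\xi)e'+\kappa\xi\big]
$$

are monotone in $\xi$. Apply Lemma 4.1 to them. The term $\kappa\xi$ contributes nothing in the limit, because $\Lambda_t(\mathrm{id}_K)=0$ for the pinned field. Inside a cell,

$$
\partial_{e'}(X-z_K)=-\langle p_\tau,e'\rangle\big(e_0+(p_\tau)_K\big)=O(\delta|e'|).
$$

It follows that

$$
\limsup_n\Big|I_n\big[\chi(X/b)\,\vartheta_n(X-z_K)\big(\langle e',z\rangle\psi-\langle\Sigma_\tau e',\nabla\psi\rangle\big)\big]\Big|\le c\delta|e'|\,\mathbb E_\infty[a_\tau\chi(u_\tau)],
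$$

with $c$ independent of $K$, $t_0$ and $\delta$.

We next replace $X-z_K$ by $\Theta$, using

$$
X-z_K=\Theta+Z(t_0)u_\tau/a_\tau+(z-z_K).
$$

The last term tends to zero in mean square as $j\to\infty$, uniformly in $n$, by Lemma 4.2. For the middle term, (6.4) and $Z(t)=0$ give $\mathbb E_tZ(t_0)^2\le\delta^2$. Let $e',h'$ range over a countable dense set. We conclude that, for almost every $t\in B$ and all $e,h\perp u_t$,

$$
\big|\mathbb E_t\big[\vartheta\,(\langle e,Z\rangle-i\langle e,h\rangle)\exp(i\langle h,Z\rangle)\big]\big|\le c\delta|e|(1+|h|).
$$

Cover $T_1$ by such sets $B$ and let $\delta\to0$. The left side must vanish, and integrating as before gives (6.7).

Let $\tilde X$ be an independent copy of $X$. Every sequence has a subsequence to which (6.7) applies. Therefore, for every bounded continuous $\Gamma$,

$$
\mathbb E_b\big[\vartheta_n(\Theta)\big(\Gamma(Z)-\Gamma(\Pi_\tau\tilde X)\big)\big]\to0. \tag{6.8}
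$$

Finally, let $\Gamma_n$ be bounded by $1$ and $1$-Lipschitz, and fix $\epsilon>0$. Choose a compact $\mathcal K\subset\mathcal C$ that contains $Z$ and $\Pi_\tau\tilde X$ with probability at least $1-\epsilon$ for large $n$. The map $x\mapsto\Gamma_n(\mu+x+\cdot)$ is $1$-Lipschitz from $\mathcal C$ into a fixed compact subset of $C(\mathcal K)$. Take a finite $\epsilon$-net $(\Gamma^i)$ of that subset, with a Lipschitz partition of unity. This produces uniformly Lipschitz functions $\vartheta_n^i$ such that

$$
\Big|\Gamma_n(\mu+x+x')-\sum_i\vartheta_n^i(x)\Gamma^i(x')\Big|\le2\epsilon\qquad(x\in\mathcal C,\ x'\in\mathcal K).
$$

Extend each $\Gamma^i$ continuously to $\mathcal C$, keeping it bounded by $1$. Applying (6.8) and letting $\epsilon\to0$ gives

$$
\mathbb E_b\Gamma_n(f)-\mathbb E_b\Gamma_n(\mu+\Theta+\Pi_\tau\tilde X)\to0 .
$$

Since $f^*-b\to0$, we may replace $\Theta$ by $(b-\mu(\tau))u_\tau/\sigma^2(\tau)$. The second field then has law $Q_b^\pi$. So the bounded Lipschitz distance between the two laws tends to zero, and hence so does $d_P$. ∎

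## 7. Absorbing the tangential part: Homogeneous fields

For a homogeneous field we do not need to identify $\zeta$. It has the same effect as a displacement of the peak of order $1/b$, and such a displacement leaves a uniform location almost uniform.

### 7.1. Proof of Proposition 2.2

Multiplication by $\sigma$ is an isometry between the Cameron–Martin spaces of $f_0$ and $X$, so we may take $\sigma\equiv1$. Let $\varrho$ be the spectral measure. Consider the real functions

$$
e(s)=\int\exp(i\omega\cdot s)\,g(\omega)\,\varrho(d\omega),
$$

where $g\in L^2(\varrho)$ has compact support. They are smooth, their restrictions to $S$ are dense in $H$, and $|e|\le\|g\|_{L^2(\varrho)}$.

The gradients of these functions at $t$ span $\mathbb R^d$. Otherwise $v\cdot\omega=0$ would hold $\varrho$-almost everywhere for some $v\ne0$, giving $r(v)=1$. Choose $d$ of them with independent gradients. Near $t$, their joint increments are bounded below by a multiple of $|s-s'|$. Using small multiples of them in (2.2), we see that each of our functions with $\nabla e(t)=0$ is flat at $t$.

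Now let $h\in V_t$. The functional $\langle h,\cdot\rangle$ vanishes on those $e$ with $e(t)=0$ and $\nabla e(t)=0$. Hence

$$
\langle h,e\rangle=c\,e(t)+v\cdot\nabla e(t)
$$

for some $c\in\mathbb R$ and $v\in\mathbb R^d$. Boundedness in $g$ forces $\int(v\cdot\omega)^2\varrho(d\omega)<\infty$, that is, $v\in\mathcal D$. Thus $h=cu_t-\partial_vr(\cdot-t)$, and $c=h(t)=0$. ∎

### 7.2. Proof of Theorem 3.3(ii)

**Lemma 7.1.** *Under (H1)–(H2), the law of $(\tau,f(\tau+\cdot))$ under $\mathbb P_b$ is within $o(1)$, in total variation, of a product measure whose first factor is uniform on $T$.*

*Proof.* Fix $\epsilon>0$. Call $t$ a *peak* if $f(t)>b$ and $f(t)>f(s)$ whenever $0<|s-t|\le\epsilon$. The peaks form a stationary point process, and the number of them in $T$ is bounded in terms of $\epsilon$. By Campbell's formula, the measure

$$
\mathfrak m=\mathbb E\sum_{\text{peaks }t\in T}\mathbf 1\{(t,f(t+\cdot))\in\cdot\,\}
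$$

is a product whose first factor is Lebesgue measure on $T$.

Let $T_\epsilon$ be the closed $\epsilon$-neighborhood of $\partial T$. Exclude the event that $f$ exceeds $b$ on $T_\epsilon$. Exclude also the event that it exceeds $b$ at two points of $T$ at least $\epsilon$ apart; as in Section 6.1, this has probability $o(\Psi(b))$. Outside these events, $T$ contains the single peak $\tau$ if $f^*>b$, and no peak otherwise. So the total variation distance between $\mathfrak m/w(b)$ and the law in the lemma is at most

$$
2\,\mathbb P\Big(\max_{T_\epsilon}f>b\Big)\Big/w(b)+o(1).
$$

By (H2), $T_\epsilon$ is covered by $o(\epsilon^{-d})$ cubes of side $\epsilon$ as $\epsilon\to0$. Also $T$ contains at least $c\epsilon^{-d}$ disjoint closed cubes of that size. All these cubes have the same excursion probability $w_\epsilon(b)$. By the Bonferroni inequality, $w(b)\ge(1-o(1))c\epsilon^{-d}w_\epsilon(b)$. The displayed ratio therefore tends to zero when $b\to\infty$ and then $\epsilon\to0$. It remains to let $\epsilon$ decrease slowly with $b$. ∎

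Let $S_0$ be a closed ball whose interior contains $T-T$, and take $S=T+S_0$. Let $g$ be the stationary field conditioned to vanish at $0$, together with its mean square derivatives there in the directions of $\mathcal D$.

By Theorems 3.1 and 3.2 and Proposition 2.2, every sequence of levels has a subsequence along which

$$
Z(\tau+\cdot)\Longrightarrow g+\partial_vr\qquad\text{in }C(S_0),
$$

for some random $v\in\mathcal D$. Recall that $f^*-b\to0$. By Lemma 7.1 and Skorokhod's representation, the conditioned field can be realized as

$$
b\,r(\cdot-U)+\partial_vr(\cdot-U)+g(\cdot-U)+o(1).
$$

Here $U$ is uniform on $T$ and independent of $(g,v)$, and $o(1)$ denotes a term whose uniform norm on $T$ tends to zero in probability.

Put $U'=U-v/b$. Since $v\in\mathcal D$, we have $b\,[r(\cdot+v/b)-r]\to\partial_vr$ uniformly. The field is therefore

$$
b\,r(\cdot-U')+g(\cdot-U')+o(1).
$$

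The law of $(U',g)$ converges in total variation to that of $(U,g)$. Hence $\mathbb P_b$ is within $o(1)$, in $d_P$, of the law of $b\,r(\cdot-U)+g(\cdot-U)$.

The field pinned at $0$ also has the form $g+\partial_vr$, now with $v$ Gaussian. The same argument therefore applies to $Q_b^\pi$, and the theorem follows. ∎

## 8. Examples

**Example 8.1.** Let $f=\mu+\sigma f_0$ on a compact subset of $\mathbb R^d$, where $\mu$ and $\sigma>0$ are continuous. Suppose that $f_0$ satisfies (H1) and is not mean square differentiable in any direction. By Proposition 2.2, Theorem 3.3(i) applies. No Hölder condition or local expansion is needed, and the set on which the variance is maximal is arbitrary.

**Example 8.2.** Let $X$ be a centered Gaussian vector with full support in a separable Banach space, and let $\mathcal R$ be its covariance operator. Take for $T$ the dual unit ball with the weak-star topology. Then $f^*=\|X\|$, and $\tau$ is the norming functional of $X$. By Theorem 3.1, the vectors

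$$
X-\|X\|\,\frac{\mathcal R\tau}{\tau(\mathcal R\tau)}
$$

are tight given $\|X\|>b$, as $b\to\infty$. This holds with no smoothness assumption on the norm.

**Example 8.3.** Let $f(t)=(1-t^2)\xi_0+t\xi_1$ on $[0,1/2]$, where $\xi_0,\xi_1$ are independent standard normal variables. The variance is maximal only at $0$. The excursion event is

$$
\xi_0>\min_t\frac{b-t\xi_1}{1-t^2}.
$$

For fixed $\xi_1$, the minimum equals $b-(\xi_1^+)^2/(4b)+o(1/b)$, and it is attained at $t=\xi_1^+/(2b)+o(1/b)$. By dominated convergence, the density of $\xi_1$ under $\mathbb P_b$ converges to a multiple of

$$
\exp\big(-x^2/2+(x^+)^2/4\big). \tag{8.1}
$$

The remainder converges to $\zeta(s)=(\xi_1-\xi_1^+/2)\,s$, which is not Gaussian.

Given $f(t)=b$, the variable $\xi_1$ is normal with variance at least $1/2$, for every $t$. Its law under any $Q_b^\pi$ is therefore a convolution with $N(0,1/2)$, and so is any weak limit of such laws. These have smooth densities, whereas (8.1) is not twice differentiable at $0$. Thus no choice of $\pi=\pi_b$ gives $d_P(\mathbb P_b,Q_b^\pi)\to0$, and the tangential term in Theorem 3.2 cannot be removed in general.
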